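# A NEAREST-POINT PROOF OF STRONG DUALITY FOR MULTIOBJECTIVE PROGRAMS WITH SUPPORT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong duality theorem of Kim and Bae for weakly efficient solutions. Each objective is a differentiable function plus the support function of a compact convex set, the inequality constraints are differentiable, and the equality constraints are affine. The Fritz John conditions come from a single nearest-point argument, with no theorem of the alternative and no nonsmooth calculus. Strong duality follows under Kim and Bae's generalized $(F,\alpha,\rho,d)$-convexity assumptions and their constraint qualification, whose linear independence requirement is not needed.

## 1. INTRODUCTION AND PRELIMINARIES

Support functions were used in symmetric duality by Mond and Schechter [11]. Yang, Teo and Yang [14] proved weak duality for multiobjective programs with a support function in every objective. Kim and Bae [8] added linear equality constraints and proved strong duality for weakly efficient solutions [8, Theorem 3.3], using the generalized convexity of Liang, Huang and Pardalos [9].

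The difficulty in that theorem is the existence of multipliers. The proof in [8] linearizes the problem with directional derivatives and applies a Gordan theorem for convex functions [10]. It then passes to subgradients by a second separation argument, and finishes with the formula for the subdifferential of a support function.

The shortest other route we know is the classical one for maximum functions [4, 7], which has two parts. One separates the origin from the convex hull of the active gradients. One also shows, by Danskin's theorem [3] or an equivalent compactness argument, that the infinitely many inactive pieces of the maximum can be ignored. For problems without support functions, there are proofs based on Farkas-type lemmas [1, 2] and on Kakutani's fixed point theorem [6].

In this paper we solve the whole Fritz John system, complementarity included, in the least-squares sense. A nonzero residual gives a feasible direction along which every objective decreases. One inequality, (4) below, verifies this for active and inactive pieces alike. The second part of the classical argument therefore disappears, and the support functions enter only through their definition.

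The ingredients are not new. The shortest vector in a convex hull of gradients is a standard descent direction in minimax and multiobjective optimization [4, 5]. Attaching the slack to each gradient as an extra coordinate is a device from Polak's direction-finding methods for semi-infinite optimization [12, 13], the closest earlier work known to us. A recent link between Kuhn–Tucker residuals and descent appears in [15, Section 2.2]. Our contribution is to use these devices from the outset, so that they replace the nonsmooth calculus. The steps from the Fritz John conditions to duality are the usual ones, condensed from [8].

The primal problem is

$$
\text{(MPE)}\qquad
\begin{aligned}
&\text{Minimize} && (\varphi_1(x),\dots,\varphi_p(x)),\qquad \varphi_i(x)=f_i(x)+s(x|D_i),\\
&\text{subject to} && g(x)\ge 0,\quad l(x)=0.
\end{aligned}
$$

Throughout, $f:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$ are differentiable, and $l:\mathbb R^n\to\mathbb R^q$ is affine. Each $D_i\subset\mathbb R^n$ is nonempty, compact and convex, and
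$$s(x|D_i)=\max_{w\in D_i}\langle w,x\rangle .$$
The indices $i,j,k$ run from $1$ to $p,m,q$, respectively, and vector inequalities are componentwise. We write $S$ for the feasible set, and put
$$I(x)=\{j: g_j(x)=0\},\qquad \Lambda^+=\Big\{\lambda\in\mathbb R^p:\lambda\ge0,\ \sum_i\lambda_i=1\Big\}.$$
A feasible point of a multiobjective problem is *weakly efficient* if no feasible point is strictly better in every objective.

Let $\alpha$ and $d$ be real functions on $\mathbb R^n\times\mathbb R^n$, and let $F(x,u;\cdot):\mathbb R^n\to\mathbb R$ be sublinear for all $x,u$. In particular, $F(x,u;0)=0$. Let $\rho\in\mathbb R$, and let $\psi:\mathbb R^n\to\mathbb R$ be differentiable at $u$.

**Definition 1.1.** We call $\psi$ *$(F,\alpha,\rho,d)$-quasiconvex* at $u$ if, for every $x$,
$$\psi(x)\le\psi(u)\ \Longrightarrow\ F(x,u;\alpha(x,u)\nabla\psi(u))\le-\rho\, d^2(x,u).$$

**Definition 1.2.** We call $\psi$ *$(F,\alpha,\rho,d)$-pseudoconvex* at $u$ if, for every $x$,
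$$\psi(x)<\psi(u)\ \Longrightarrow\ F(x,u;\alpha(x,u)\nabla\psi(u))<-\rho\, d^2(x,u).$$

These are the definitions of [8], the second in contrapositive form. Our only tool is the following classical fact.

**Lemma 1.1.** *A nonempty closed convex subset $C$ of a Euclidean space contains a point $c$ such that $\langle c',c\rangle\ge\|c\|^2$ for all $c'\in C$.*

*Proof.* Since $C$ is nonempty and closed, it has a point $c$ of least norm. For $c'\in C$, the function $\tau\mapsto\|c+\tau(c'-c)\|^2$ attains its minimum over $[0,1]$ at $0$. Its derivative there, $2\langle c'-c,c\rangle$, is therefore nonnegative. ∎

## 2. OPTIMALITY CONDITIONS

In this section we prove the Fritz John and Kuhn–Tucker necessary conditions. All gradients are taken at $\bar x$.

**Theorem 2.1** (Fritz John Necessary Optimality Conditions). *Let $\bar x$ be a weakly efficient solution of (MPE). Then there are $\lambda\ge0$ and $\mu\ge0$ with $\sum_i\lambda_i+\sum_j\mu_j=1$, a vector $\nu\in\mathbb R^q$, and points $w_i\in D_i$ such that*

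$$\sum_i\lambda_i(\nabla f_i+w_i)-\sum_j\mu_j\nabla g_j+\sum_k\nu_k\nabla l_k=0,\tag{1}$$

$$\langle w_i,\bar x\rangle=s(\bar x|D_i)\ \text{ for all } i,\qquad \mu_jg_j(\bar x)=0\ \text{ for all } j.\tag{2}$$

*Proof.* Put $s_i=s(\bar x|D_i)$. Let $C\subset\mathbb R^n\times\mathbb R$ consist of all points

$$\sum_i\lambda_i\big(\nabla f_i+w_i,\ s_i-\langle w_i,\bar x\rangle\big)+\sum_j\mu_j\big(-\nabla g_j,\ g_j(\bar x)\big)+\sum_k\nu_k\big(\nabla l_k,\ 0\big),\tag{3}$$

where $(\lambda,\mu)$ lies in the unit simplex, $w_i\in D_i$ and $\nu\in\mathbb R^q$. Every term in (3) has a nonnegative last coordinate.

The first two sums together range over the convex hull of $p$ convex sets (affine images of the $D_i$) and $m$ points. This hull is compact because $(\lambda,\mu,w)$ ranges over a compact set. The third sum ranges over a subspace. Hence $C$ is nonempty, closed and convex.

Let $(a,b)\in C$ be given by Lemma 1.1, and put
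$$\delta=\|a\|^2+b^2,\qquad x_t=\bar x-ta.$$
Since $C$ contains the line $(a,b)+\mathbb R(\nabla l_k,0)$, the lemma forces $\langle\nabla l_k,a\rangle=0$ for every $k$. Thus $l(x_t)=0$.

Let $t>0$ satisfy $tb\le1$. Every $(a',b')\in C$ has $b'\ge0$, so

$$t\langle a',a\rangle+b'\ \ge\ t\big(\langle a',a\rangle+b'b\big)\ \ge\ t\delta.\tag{4}$$

For the points (3) with $\nu=0$ and a single weight $\lambda_i$ or $\mu_j$ equal to $1$, this reads

$$\langle w,x_t\rangle-t\langle\nabla f_i,a\rangle\le s_i-t\delta\quad(w\in D_i),\qquad\quad g_j(\bar x)-t\langle\nabla g_j,a\rangle\ge t\delta.$$

Maximize over $w$, and use the differentiability of $f_i$ and $g_j$ at $\bar x$. As $t\downarrow0$, we get

$$\varphi_i(x_t)\le\varphi_i(\bar x)-t\delta+o(t),\qquad g_j(x_t)\ge t\delta+o(t).$$

If $\delta>0$, then for small $t>0$ the point $x_t$ is feasible and strictly better than $\bar x$ in every objective. This is impossible, so $\delta=0$, and some point (3) is zero.

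Its first $n$ coordinates give (1). Its last coordinate is a sum of nonnegative terms, so each term vanishes. This gives (2), except possibly for indices $i$ with $\lambda_i=0$. For those indices, replace $w_i$ by a maximizer of $\langle\cdot,\bar x\rangle$ on $D_i$, which does not affect (1). ∎

**Theorem 2.2** (Kuhn–Tucker Necessary Optimality Conditions). *Let $\bar x$ be a weakly efficient solution of (MPE), and suppose that some $z^*\in\mathbb R^n$ satisfies*

$$\langle\nabla g_j(\bar x),z^*\rangle>0\ \text{ for all } j\in I(\bar x),\qquad \langle\nabla l_k(\bar x),z^*\rangle=0\ \text{ for all } k.\tag{5}$$

*Then (1) and (2) hold for some $\lambda\in\Lambda^+$, $\mu\ge0$, $\nu\in\mathbb R^q$ and $w_i\in D_i$.*

*Proof.* Take the multipliers of Theorem 2.1. By (2), $\mu$ vanishes outside $I(\bar x)$. If $\lambda=0$, then $\sum_j\mu_j=1$, and the inner product of (1) with $z^*$ gives
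$$0=-\sum_{j\in I(\bar x)}\mu_j\langle\nabla g_j,z^*\rangle<0.$$
Hence $\lambda\ne0$, and we may divide $(\lambda,\mu,\nu)$ by $\sum_i\lambda_i$. ∎

**Remark 2.1.** These results contain Theorems 2.1 and 2.2 of [8]. Our Theorem 2.1 gives $(\lambda,\mu)\ne0$, whereas [8] states $(\lambda,\mu,\nu)\ne0$. This is why the $\nabla l_k$ need not be linearly independent in Theorem 2.2.

## 3. DUALITY THEOREMS

In this section we recall the dual problem of [8] and prove weak and strong duality. Let $I_0,I_1,\dots,I_r$ be disjoint, possibly empty, sets with union $\{1,\dots,m\}$. Given $\lambda\in\Lambda^+$, $w=(w_1,\dots,w_p)$, $y\in\mathbb R^m$ and $z\in\mathbb R^q$, define

$$L_i(x)=f_i(x)+\langle w_i,x\rangle-\sum_{j\in I_0}y_jg_j(x)+z^Tl(x),\qquad L=\sum_i\lambda_iL_i,$$

$$H_\sigma(x)=-\sum_{j\in I_\sigma}y_jg_j(x),\qquad \sigma=1,\dots,r.$$

The dual problem, in the variables $(u,\lambda,w,y,z)$, is

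$$
\text{(MDE)}\qquad
\begin{aligned}
&\text{Maximize} && (L_1(u),\dots,L_p(u))\\
&\text{subject to} && \sum_i\lambda_i(\nabla f_i(u)+w_i)-\sum_jy_j\nabla g_j(u)+\sum_kz_k\nabla l_k(u)=0,\\
& && H_\sigma(u)\ge0,\quad\sigma=1,\dots,r,\\
& && y\ge0,\quad \lambda\in\Lambda^+,\quad w_i\in D_i,\quad i=1,\dots,p.
\end{aligned}
$$

Since $\sum_i\lambda_i=1$, its first constraint can be written as

$$\nabla L(u)+\sum_{\sigma=1}^r\nabla H_\sigma(u)=0.\tag{6}$$

**Theorem 3.1** (Weak Duality). *Let $(u,\lambda,w,y,z)$ be feasible for (MDE). Suppose that each $H_\sigma$ is $(F,\alpha,\beta_\sigma,d)$-quasiconvex at $u$, and that either*

*(a) each $L_i$ is $(F,\alpha,\rho_i,d)$-pseudoconvex at $u$, and $\sum_i\lambda_i\rho_i+\sum_\sigma\beta_\sigma\ge0$; or*

*(b) $L$ is $(F,\alpha,\rho,d)$-pseudoconvex at $u$, and $\rho+\sum_\sigma\beta_\sigma\ge0$.*

*Then no $x\in S$ satisfies $\varphi_i(x)<L_i(u)$ for all $i$.*

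*Proof.* Suppose that $x$ does. Write $d=d(x,u)$ and $G(v)=F(x,u;\alpha(x,u)v)$, so that $G$ is sublinear. Feasibility of the two points gives

$$L_i(x)\le\varphi_i(x)<L_i(u),\qquad H_\sigma(x)\le0\le H_\sigma(u).$$

In case (a), put $\rho=\sum_i\lambda_i\rho_i$. Since $\lambda\in\Lambda^+$, sublinearity and pseudoconvexity give
$$G(\nabla L(u))\le\sum_i\lambda_iG(\nabla L_i(u))<-\rho d^2.$$
In case (b), the same bound $G(\nabla L(u))<-\rho d^2$ follows from $L(x)<L(u)$. In both cases, (6) and the quasiconvexity of the $H_\sigma$ give

$$0=G(0)\le G(\nabla L(u))+\sum_\sigma G(\nabla H_\sigma(u))<-\Big(\rho+\sum_\sigma\beta_\sigma\Big)d^2\le0,$$

a contradiction. ∎

The next result is Theorem 3.3 of [8], without its linear independence assumption.

**Theorem 3.2** (Strong Duality). *Let $\bar x$ be a weakly efficient solution of (MPE), and suppose that (5) holds for some $z^*$. Then (MDE) has a feasible point $(\bar x,\bar\lambda,\bar w,\bar y,\bar z)$ with $\langle\bar w_i,\bar x\rangle=s(\bar x|D_i)$ for all $i$, and with objective vector $(\varphi_1(\bar x),\dots,\varphi_p(\bar x))$. If the hypotheses of Theorem 3.1 hold at every feasible point of (MDE), then this point is weakly efficient for (MDE).*

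*Proof.* Let $(\bar\lambda,\bar w,\bar y,\bar z)$ be the multipliers $(\lambda,w,\mu,\nu)$ of Theorem 2.2. Equation (1) is the first dual constraint at $u=\bar x$. By (2) and $l(\bar x)=0$, we have
$$\langle\bar w_i,\bar x\rangle=s(\bar x|D_i),\qquad H_\sigma(\bar x)=0,\qquad L_i(\bar x)=\varphi_i(\bar x).$$
This proves the first assertion. By Theorem 3.1 with $x=\bar x$, no dual feasible point has an objective vector strictly larger than this one in every component. This proves the second. ∎

**Remark 3.1.** Because zero weights are allowed in $\Lambda^+$, one cannot replace "weakly efficient" by "efficient" throughout Theorem 3.2. On $\mathbb R^2$, take
$$f(x)=(0,\|x\|^2),\quad D_1=D_2=\{0\},\quad g\equiv1,\quad l(x)=x_2,\quad I_0=\emptyset,\quad I_1=\{1\}.$$
Dual feasibility forces $y=0$, and the functions $L_i$ and $H_1$ are convex. So the hypotheses of Theorem 3.1 hold with $F(x,u;v)=\langle v,x-u\rangle$, $\alpha=1$ and $\rho_i=\beta_1=0$.

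The origin is efficient, and (5) holds there with $z^*=0$. Every dual feasible point with $u=0$ has value $(0,0)$. However, the point with $u=(1,0)$, $\lambda=(1,0)$, $w=0$ and $y=z=0$ is dual feasible and has value $(0,1)$. The same example shows that the variants for efficient solutions [8, Theorems 3.2 and 3.4] need a further hypothesis when zero weights are allowed.

## 4. SPECIAL CASES

We close with four specializations of Theorem 3.2.

(1) If $l=0$, then (MPE) is the primal problem of [14]. The theorem applies as it stands, although the $\nabla l_k$ are linearly dependent.

(2) The choice $I_0=\{1,\dots,m\}$ gives a dual of Wolfe type. The choice $I_0=\emptyset$, $r=1$ treats the inequality constraints in the manner of Mond and Weir.

(3) Let $B_i$ be symmetric and positive semidefinite, and let $D_i=\{B_i^{1/2}v:\|v\|\le1\}$. Then $s(x|D_i)=(x^TB_ix)^{1/2}$, so objectives with square-root terms are covered.

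(4) Take no constraints, $D_i=\{0\}$, $f_i(x)=\langle c_i,x\rangle$ and $\bar x=0$. The first assertion of the theorem then says that if no $x$ has $\langle c_i,x\rangle<0$ for all $i$, then $0$ is a convex combination of the $c_i$. This is the nontrivial half of Gordan's theorem, which every proof of Theorem 3.2 must therefore recover. The proof of Theorem 2.1 is the nearest-point proof of this special case, carried out with one more coordinate.
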